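# Resampling Edge Probabilities in Graphon Models: Posterior Coupling and Confidence Intervals after Arbitrary Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on edge probabilities when the target is chosen by inspecting the same network. The graphon is unknown, bounded away from zero and one, and blockwise Hölder smooth of known order $\beta\in(1,2]$. Its connection profiles are separated across blocks and either constant or bi-Lipschitz within each block. We give a cubic-time procedure that draws a random matrix from the adjacency matrix alone. The draw can be coupled with the true probability matrix so that, with high probability, all entries agree to within $O((\log n/n)^{\beta/(\beta+1)})$. This accuracy is optimal up to a logarithmic factor.

The coupling gives intervals with asymptotically valid coverage conditional on the entire network, the latent positions being random. It applies to every selection rule and every target that is 1-Lipschitz in the entrywise maximum norm. A selected edge probability receives an interval of length $O(n^{-1/2})$, with no multiplicity correction. For densities between large selected groups, the intervals are polynomially shorter than the longest interval of any simultaneous family, unless the graphon is a block model. Under Lipschitz smoothness alone, uniform root-$n$ length after selection is impossible.

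## 1 Introduction

In a graphon model, vertex $i$ has an unobserved position $\xi_i$ drawn uniformly from $[0,1]$, and vertices $i,j$ are joined independently with probability $P_{ij}=f(\xi_i,\xi_j)$. One adjacency matrix $A$ is observed. Aalipur and Kilby (2026), hereafter AK, construct confidence intervals for an entry of $P$ by leave-one-out neighborhood smoothing. Their Theorem 4.14 lets the target pair depend on the latent positions, but expressly excludes pairs chosen from $A$.

The excluded case is common in applications. An analyst studying a protein interaction network reports the most probable missing link, or the density of the most cohesive module. The same edges then determine both the question and the answer.

Estimation of $P$ is studied by Olhede and Wolfe (2014), Gao, Lu and Zhou (2015), and Zhang, Levina and Zhu (2017), among others. Distributional results for individual vertices include the one-step estimator of Xie and Xu (2023) and the Bernstein–von Mises theorem of Wu and Xie (2022), both for random dot product graphs. Tang and Cape (2025) treat eigenvectors under infinite-rank kernels.

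A second line of work addresses selection. Ancell, Witten and Kessler (2025) select the target from a randomly perturbed copy of the network. For Bernoulli edges they cover a surrogate of the selected density. Auerbach, Auerbach and McKenzie (2026) cover the densities between all groups of nonvanishing relative size simultaneously, in the spirit of Berk et al. (2013). Neither approach relies on a smooth graphon. For a fixed parameter, validity under every selection rule is equivalent to simultaneous coverage (Kuchibhotla et al., 2020).

In a graphon model, however, $P$ is random. Its conditional law given $A$ is a posterior distribution whose prior is part of the model, and posterior statements are unaffected by selection (Dawid, 1994). Efron (2011) and Hoff and Tokdar (2025) study selection with estimated priors for normal means. Here the posterior depends on the unknown function $f$ and couples all $n$ positions. Since a rule may select the pair at which an approximation is worst, the approximation must hold for all entries at once, at a resolution finer than the posterior spread $n^{-1/2}$.

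We show that this is possible. Put $\varepsilon_n=(\log n/n)^{\beta/(\beta+1)}$. The following results hold under the assumptions of AK, strengthened by blockwise Hölder smoothness of order $\beta\in(1,2]$.

1. **Posterior coupling.** Without knowing $f$, one can sample from the conditional law of the whole matrix $P$ up to an entrywise error $O(\varepsilon_n)=o(n^{-1/2})$ (Theorem 3.1).

2. **Inference after arbitrary selection.** For every target that is 1-Lipschitz in the maximum norm, the resulting interval is asymptotically valid conditional on $A$. Its length is within $4\varepsilon_n\log n$ of the best possible with $f$ known, at essentially the same conditional level. The density between selected groups of at least $m$ vertices receives length $O((nm)^{-1/2}+\varepsilon_n\log n)$ (Theorem 4.1).

3. **Lower bounds.** The coupling rate is optimal up to a logarithmic factor, and uniform root-$n$ length fails at $\beta=1$ (Theorem 5.1). Unless $f$ is a block model, simultaneous coverage for groups of size $m\le cn$ forces maximal length of order at least $\sqrt{\log(n/m)/n}$, even with $f$ known (Theorem 5.2).

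**Table 1.** Guarantees for leave-one-out smoothing and for the present procedure.

| | AK | Present procedure |
|---|---|---|
| Blockwise smoothness | Lipschitz | Hölder of order $\beta\in(1,2]$ |
| Target | One entry, chosen without the edges | Any 1-Lipschitz functional, chosen from $A$ |
| Asymptotic coverage | Marginal | Conditional on $A$ |
| Length for an entry in smooth blocks | $\gg n^{-1/3}$ | $O(n^{-1/2})$ |

## 2 Model and resampling procedure

### 2.1 Graphon model and assumptions

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $f$ be symmetric. Given $\xi$, the variables $A_{kl}=A_{lk}$, $k<l$, are independent Bernoulli with means $P_{kl}=f(\xi_k,\xi_l)$. We set $A_{kk}=0$.

Fix $c_0\in(0,1/2)$, $L>0$ and $\beta\in[1,2]$. Up to endpoints, $[0,1]$ is divided into open intervals of length at least $c_0$, called blocks. Each block is either *smooth* or *flat*. Define $\varrho(u,u')=|u-u'|$ within a smooth block, $\varrho=0$ within a flat block, and $\varrho=1$ across blocks.

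**Assumption 2.1 (Blockwise smoothness).** On each product of two blocks, $f$ is continuously differentiable, with $|\nabla f|\le L$ and $|\nabla f(z)-\nabla f(z')|\le L|z-z'|^{\beta-1}$. On a flat block, the profile $f(u,\cdot)$ does not depend on $u$.

**Assumption 2.2 (Nondegenerate edges).** $c_0\le f\le 1-c_0$.

**Assumption 2.3 (Separated profiles).** $\|f(u,\cdot)-f(u',\cdot)\|_{L^2}\ge c_0\,\varrho(u,u')$.

Let $\mathcal F_\beta$ be the class of such graphons. The blocks and their types are unknown. Apart from the regularity of the gradient, these conditions follow from Assumptions 2.1–2.3 of AK. We do not assume two-hop identifiability, because it is automatic when $\beta>1$ (Lemma A.1).

### 2.2 The resampler

Let $1<\beta\le2$ and $h=(\log n/n)^{1/(\beta+1)}$. Split $V=[n]$ into $V_0=\{1,\dots,\lfloor n/2\rfloor\}$ and $V_1=V\setminus V_0$. All ties and arbitrary choices are resolved by vertex labels.

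**Step 1: ordered cells.** Use the two-hop distance of Zhang, Levina and Zhu (2017), computed without the edges inside $V_1$:
$$d(k,l)=\max_{j\in V_0\setminus\{k,l\}}\frac1{|V_0|}\Big|\sum_{s\in V_0}(A_{ks}-A_{ls})A_{sj}\Big|.$$
Greedily choose a maximal set of vertices at mutual distances greater than $h$, called landmarks. The cell $\mathcal C_a$ consists of the vertices whose nearest landmark is $a$. Put $G_a=\mathcal C_a\cap V_1$.

Link two landmarks $a,b$ if $d(a,b)\le3h$ and no landmark $c$ satisfies $\max\{d(a,c),d(b,c)\}<d(a,b)$. With high probability, smooth blocks give paths and flat blocks give isolated landmarks.

**Step 2: network histogram.** Compute
$$B_{ab}=\frac1{|G_a||G_b|}\sum_{k\in G_a,\;l\in G_b}A_{kl}.$$

**Step 3: local scores.** Cut each path into at least two runs, each having between $\lceil h^{-1/2}\rceil$ and $2\lceil h^{-1/2}\rceil$ consecutive cells. For a nonisolated landmark $a$, fix a linked landmark $a'$. Let $R$ be the union of the cells in the run of $a$, and let $R'$ be the union for an adjacent run. For $s,l\in V$, set
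$$p_s=\frac1{|R|}\sum_{j\in R}A_{js},\quad p'_s=\frac1{|R'|}\sum_{j\in R'}A_{js},\quad w_s=\frac{p'_s-p_s}{p_s(1-p_s)},\quad Y_l=\sum_sw_sA_{ls}.$$
Let $\bar Y_a$ and $\bar Y_{a'}$ be the averages of these scores over $G_a$ and $G_{a'}$. For $k\in\mathcal C_a$, put
$$\hat x_k=\frac{Y_k-\bar Y_a}{\bar Y_{a'}-\bar Y_a},\qquad \hat\sigma_k^2=\frac{\sum_sw_s^2p_s(1-p_s)}{(\bar Y_{a'}-\bar Y_a)^2}.$$

**Step 4: draw.** Independently over these vertices, draw $x_k^*\sim N(\hat x_k,\hat\sigma_k^2)$. If $\mathcal C_a$ is an *end cell*, meaning the first or last cell of its path, condition the draw on
$$x_k^*\ge x_a^-:=-\frac{|G_a|}{|G_a|+|G_{a'}|}.$$
With $\mathbf e_a$ the coordinate vectors, put $\mathbf z_k=(1-x_k^*)\mathbf e_a+x_k^*\mathbf e_{a'}$. If the landmark $a$ of $k$ is isolated, put $\mathbf z_k=\mathbf e_a$. Return
$$P^*_{kl}=\mathbf z_k^\top B\,\mathbf z_l,\qquad k\ne l.$$
If any step is undefined, return the constant matrix $1/2$.

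### 2.3 Notation and conventions

Write $\|M\|_{\max}=\max_{k\ne l}|M_{kl}|$ and
$$r=\sqrt{\log n/n},\qquad \varepsilon=\varepsilon_n=h^\beta=r^2/h,\qquad H=\sqrt h,\qquad \eta=\varepsilon/r=r/h=H^{\beta-1}.$$
For $1<\beta\le2$, these scales satisfy $r^\beta\le\varepsilon\ll r\ll h\ll H\le\eta\to0$.

A statement holds *with overwhelming probability* (w.o.p.) if, for each $D>0$, it holds with probability at least $1-n^{-D}$ for $n\ge n_0$. The implied constants and $n_0$ may depend only on $(\beta,c_0,L,D)$. This property is preserved under polynomially many intersections. The letters $c,C$ denote positive constants whose values may vary.

## 3 Coupling with the conditional law

**Theorem 3.1 (Posterior coupling).** Let $1<\beta\le2$ and $D>0$. There are $C$ and $n_0$, depending only on $(\beta,c_0,L,D)$, with the following property. For every $n\ge n_0$ and $f\in\mathcal F_\beta$, there is a joint law of $(A,P,P^*)$ under which $(A,P)$ follows the graphon model, $P^*$ given $A$ follows the resampler, and
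$$\mathbb P\big(\|P^*-P\|_{\max}>C\varepsilon_n\big)\le n^{-D}.$$

This is a statement about distributions. If $f$ has a smooth block, no estimator has maximum error $o_{\mathbb P}(\sqrt{\log n/n})$, by Theorem 5.2. Nevertheless, the uncertainty that remains can be reproduced at a polynomially finer resolution.

The proof starts at the true positions and runs one Gibbs sweep, redrawing each position given $A$ and all the others. The result is an exact posterior draw, so no mixing estimate is needed. Each update is close to a truncated normal law. A forward–backward martingale argument shows that its center barely moves during the sweep. Finally, the resampler estimates all these laws, in coordinates defined by the histogram.

## 4 Distributional bounds and inference after selection

A *target* is a function $\theta(A,M)$ satisfying $|\theta(A,M)-\theta(A,M')|\le\|M-M'\|_{\max}$ for all symmetric real matrices $M,M'$. Its dependence on $A$ is unrestricted. Examples are:

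- the entry $P_{i(A)j(A)}$ at a selected pair;
- the density $\theta_{S,S'}$, defined as the average of $P_{kl}$ over $k\in S$, $l\in S'$, $k\ne l$, for selected sets that contain at least one such pair;
- the largest error of any estimator, including a cross-validated one, over a selected set of pairs.

Fix $\alpha\in(0,1)$ and put $\delta_n=\varepsilon_n\log n$. Let $J$ be a shortest closed interval with $\mathbb P(\theta(A,P^*)\in J\mid A)\ge1-\alpha$. Let $\mathrm{CI}_\theta$ be $J$ enlarged by $\delta_n$ on each side.

**Theorem 4.1 (Conditional coverage and length).** Let $1<\beta\le2$, $D>0$ and $f\in\mathcal F_\beta$. For $n\ge n_0(\alpha,\beta,c_0,L,D)$, there is a set $\mathcal A_n$ of graphs with $\mathbb P(A\in\mathcal A_n)\ge1-n^{-D}$ on which the following hold for every target.

1. $\mathbb P(\theta(A,P)\in\mathrm{CI}_\theta\mid A)\ge1-\alpha-n^{-D}$.
2. If an interval $J'$, possibly depending on $f$, satisfies $\mathbb P(\theta(A,P)\in J'\mid A)\ge1-\alpha+n^{-D}$, then $|\mathrm{CI}_\theta|\le|J'|+4\delta_n$.
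3. If $\theta=\theta_{S,S'}$ with $|S|,|S'|\ge m$, then $|\mathrm{CI}_\theta|\le C(\alpha nm)^{-1/2}+2\delta_n$.

Averaging over $A$ gives coverage at least $1-\alpha-2n^{-D}$, uniformly over $\mathcal F_\beta$ and over selection rules. Taking $m=1$ gives root-$n$ length for any selected entry.

Outside the end cells there is also a normal approximation. Let $\widehat P_{kl}$ be the value of $P^*_{kl}$ at $x^*=\hat x$, and put
$$\widehat V_{kl}=\hat\sigma_k^2\Big(\frac{\partial P^*_{kl}}{\partial x_k^*}\Big)^2+\hat\sigma_l^2\Big(\frac{\partial P^*_{kl}}{\partial x_l^*}\Big)^2\quad\text{at }x^*=\hat x,\qquad \mathcal I(u)=\int_0^1\frac{(\partial_1f)^2}{f(1-f)}(u,v)\,dv.$$
Here and in the next result, terms belonging to isolated landmarks or flat blocks are omitted.

**Corollary 4.2 (Berry–Esseen bound for pairs selected from the network).** Under the conditions of Theorem 4.1, let $A\in\mathcal A_n$. For every pair $k\ne l$ outside the end cells with $\widehat V_{kl}>0$,
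$$\sup_x\Big|\mathbb P\Big(\frac{P_{kl}-\widehat P_{kl}}{\widehat V_{kl}^{1/2}}\le x\,\Big|\,A\Big)-\Phi(x)\Big|\le \frac{C\varepsilon_n}{\widehat V_{kl}^{1/2}}+2n^{-D}.$$
Moreover, w.o.p. and for all pairs,
$$n\widehat V_{kl}=\frac{\partial_1f(\xi_k,\xi_l)^2}{\mathcal I(\xi_k)}+\frac{\partial_2f(\xi_k,\xi_l)^2}{\mathcal I(\xi_l)}+O(\eta).$$

**Remark 4.3 (Finitely many draws).** After choosing the target, draw $N$ independent copies of $\theta(A,P^*)$ and enlarge their range by $\delta_n$ on each side. On $\mathcal A_n$, this interval has conditional coverage at least $1-2/(N+1)-n^{-D}$. Thus 39 draws suffice for asymptotic level 95%.

## 5 Lower bounds

**Theorem 5.1 (Optimal accuracy and the Lipschitz threshold).** Let $1\le\beta\le2$, let $c_0\le1/96$, and let $L$ be sufficiently large. There are $c>0$ and $f_0\in\mathcal F_\beta$ such that the following hold for all large $n$, with
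$$\underline\varepsilon_n=c\,(\sqrt{\log n}/n)^{\beta/(\beta+1)}.$$

1. No resampler, whatever its running time, admits for every $f\in\mathcal F_\beta$ a coupling with $\mathbb P(\|P^*-P\|_{\max}>\underline\varepsilon_n)\le1/3$.
2. Suppose intervals $C_{kl}(A)$ cover the selected entry with probability at least $2/3$, for every $f\in\mathcal F_\beta$ and every rule $(i(A),j(A))$. Then under $f_0$, with probability at least $1/4$, some $C_{kl}$ has length at least $\underline\varepsilon_n$.

At $\beta=1$, the bound has order $(\log n)^{1/4}n^{-1/2}$. The graphons in the proof satisfy all the assumptions of AK with uniform constants. Their Lipschitz conditions therefore do not suffice for the root-$n$ conclusion of Theorem 4.1.

**Theorem 5.2 (The cost of simultaneous coverage).** Let $1<\beta\le2$, and fix $f\in\mathcal F_\beta$ with at least one smooth block. There is $c=c(f)>0$ such that the following holds for all large $n$ and $1\le m\le cn$. Suppose intervals $C_{S,S'}(A)$, possibly depending on $f$, cover $\theta_{S,S'}$ simultaneously for all disjoint sets of size $m$, with probability at least $3/4$. Then
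$$\mathbb P\Big(\max_{S,S'}|C_{S,S'}|\ge c\sqrt{\log(n/m)/n}\Big)\ge1/4.$$

For example, take $\beta=2$ and groups containing a small fixed fraction of the vertices. Simultaneous coverage costs $n^{-1/2}$, whereas coverage under every selection rule costs at most $n^{-2/3}$, up to logarithms.

## 6 Discussion and extensions

### 6.1 Computational cost

Steps 1–3 take $O(n^3)$ arithmetic operations and are performed once. Each draw then needs at most $n$ univariate normal or truncated normal variables, and $O(1)$ operations per requested entry. The selection rule is never rerun.

### 6.2 Limitations

Coverage refers to the joint law of positions and edges. It does not hold conditionally on $P$ for every rule, since that would imply simultaneous coverage. The procedure needs a known smoothness order $\beta>1$, and $n_0$ depends on the class constants. The ratio $\varepsilon_n/n^{-1/2}$ decreases slowly, and we have not studied finite-sample performance.

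### 6.3 Future work

We have not treated sparse graphs, multidimensional positions, or graphons that violate Assumption 2.3. Nor have we determined the optimal coupling rate for $\beta>2$.

## Appendix A. Two-hop geometry and ordered cells

In Appendices A–D, $1<\beta\le2$ and $f\in\mathcal F_\beta$. Write $f_u=f(u,\cdot)$, so that $|f_u-f_{u'}|\le C\varrho(u,u')$ pointwise on the blocks.

A *grid interval* has endpoints that are multiples of $1/n$ or block endpoints. Apply Bernstein's inequality to the $O(n^2)$ grid intervals and use monotonicity. Then w.o.p., for all intervals $J\subset[0,1]$ and $V'\in\{V,V_0,V_1\}$,
$$\#\{l\in V':\xi_l\in J\}=|V'|\big(|J|+O(r\sqrt{|J|}+r^2)\big).\tag{A.1}$$

Let $D_2(u,u')=\sup_w|\langle f_u-f_{u'},f_w\rangle|$, where $w$ ranges over the blocks.

**Lemma A.1.**

1. $D_2\asymp\varrho$.
2. If $u,u',z$ lie in one smooth block and $|u-z|,|u'-z|\le t$, then $D_2(u,u')=\nu(z)|u-u'|+O(t^\beta)$, where $\nu(z)\asymp1$.
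3. W.o.p., $d(k,l)=D_2(\xi_k,\xi_l)+O(r)$ for all $k,l$.

*Proof.* The upper bound in (1) is immediate. For the lower bound, use
$$2D_2(u,u')\ge|\langle f_u-f_{u'},f_w-f_{w'}\rangle|.$$
The choice $(w,w')=(u,u')$ gives $2D_2\ge c_0^2\varrho^2$, which suffices when $\varrho$ exceeds a fixed $\tau<c_0/2$. If $0<\varrho\le\tau$, take $w=u$ and $w'=u\pm\tau$ in the same block. The inner product then has absolute value
$$\varrho\,\tau\big(\|\partial_1f(u,\cdot)\|_{L^2}^2+O(\tau^{\beta-1})\big).$$
Assumption 2.3 gives $\|\partial_1f(u,\cdot)\|_{L^2}\ge c_0$, so a small $\tau$ proves (1).

Taylor's formula gives (2) with $\nu(z)=\sup_w|\langle\partial_1f(z,\cdot),f_w\rangle|$, and (1) gives $\nu\asymp1$.

Part (3) follows the argument for Theorem 3.2 of AK. Given $\xi_k,\xi_l,\xi_j$, the summands in $d(k,l)$ with $s\notin\{k,l,j\}$ are independent and bounded, with mean $\langle f_{\xi_k}-f_{\xi_l},f_{\xi_j}\rangle$. Hoeffding's inequality gives error $O(r)$. This mean is blockwise Lipschitz in $\xi_j$, and by (A.1) every interval of length $r$ contains three positions from $V_0$. ∎

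**Lemma A.2.** W.o.p. the following hold. The vertices of each flat block form one cell, whose landmark is isolated. The landmarks of each smooth block form a path component, ordered by position. That block splits into consecutive grid intervals $J_a$ of length $\asymp h$, and every vertex of $\mathcal C_a$ has its position in the block and within $O(r)$ of $J_a$.

*Proof.* By Lemma A.1, $d\ge c$ across blocks and $d=O(r)<h$ within a flat block. Every vertex is within distance $h$ of a landmark. Hence cells and links do not cross blocks, and a flat block has exactly one landmark.

In a smooth block, $d=O(h)$ forces latent distance $O(h)$. On any such neighborhood,
$$d(k,l)=\nu|\xi_k-\xi_l|+O(r),\tag{A.2}$$
with $\nu$ evaluated at any of its points. There is a vertex within $r$ of each point of the block. Apply this to the block endpoints and to the midpoints between consecutive landmarks, and use maximality. The extreme landmarks are then within $O(h)$ of the block endpoints, and consecutive landmarks satisfy $h<d(a,b)\le2h+O(r)$.

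Among three landmarks at mutual distance $O(h)$, the outer pair has the largest value of $d$, by a margin of at least $h-O(r)$. Thus exactly the consecutive landmarks are linked. Cut the block at the midpoints between them, rounded to the grid. The last assertion follows from (A.2). ∎

We use the following consequence repeatedly.

**Boundary property.** Let $R$ be a union of consecutive cells and $J$ the union of their intervals. Then $R$ and $\{l:\xi_l\in J\}$ differ by $O(nr)$ vertices. All of these lie within $O(r)$ of an endpoint of $J$ that is interior to the block.

Let $t_a$ be the mean position in $G_a$, and put $t_a(x)=t_a+x(t_{a'}-t_a)$. In a smooth block, (A.1) and the boundary property show that $|G_a|\asymp nh$ and that $t_a$ is within $O(r)$ of the midpoint of $J_a$. Hence $|t_{a'}-t_a|\asymp h$. In a flat block, $|G_a|\asymp n$.

## Appendix B. Accuracy of the fitted quantities

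**Lemma B.1 (Interpolation).** W.o.p., $B_{ab}=f(t_a,t_b)+O(\varepsilon)$ for all landmarks. On this event, let $k\in\mathcal C_a$ and $l\in\mathcal C_b$, and let $u,v$ lie in the corresponding blocks. If
$$x_k^*,x_l^*=O(1),\qquad u=t_a(x_k^*)+O(\varepsilon),\qquad v=t_b(x_l^*)+O(\varepsilon),$$
then $P^*_{kl}=f(u,v)+O(\varepsilon)$. No condition is needed for a coordinate in a flat block.

*Proof.* Given $\xi$ and the edges meeting $V_0$, the groups are fixed and the edges inside $V_1$ are independent. By Hoeffding's inequality, $B_{ab}$ is within $O(\sqrt{\log n}/(nh))=O(\varepsilon)$ of the average of $f(\xi_k,\xi_l)$ over $G_a\times G_b$. This bound also absorbs the zero diagonal. In the Taylor expansion about $(t_a,t_b)$, the linear terms average to zero and the remainder is $O(h^\beta)$.

For the second claim, expand each $f(t_a,t_b)$ appearing in $P^*_{kl}$ about $(u,v)$. The interpolation weights are bounded and reproduce affine functions. ∎

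**Lemma B.2 (Block endpoints).** W.o.p., for every end cell, $t_a(x_a^-)$ is within $O(\varepsilon)$ of the adjacent block endpoint.

*Proof.* By translation and reflection, take this endpoint to be the left endpoint $0$. Let $n_1=|V_1|$, and let $G$ be $G_a$ or $G_a\cup G_{a'}$. By the boundary property, $G$ is obtained from the $|G|$ leftmost $V_1$-vertices of the block by exchanging $O(nr)$ vertices within an interval of length $O(r)$. By (A.1), the $j$th leftmost position is $j/n_1+O(rH)$ for $j\le|G|$. Since $rH\le\varepsilon$ and $nr^2=nh\varepsilon$,
$$\sum_{l\in G}\xi_l=\frac{|G|^2}{2n_1}+O(nh\varepsilon).$$
Therefore
$$t_a=\frac{|G_a|}{2n_1}+O(\varepsilon),\qquad t_{a'}-t_a=\frac{|G_a|+|G_{a'}|}{2n_1}+O(\varepsilon).$$
Substituting $x_a^-$ proves the claim. ∎

Define $E_{ks}=A_{ks}-f(\xi_k,\xi_s)$, including on the diagonal, and
$$\psi=\frac{\partial_1f}{f(1-f)},\qquad Z_k(A,\xi)=\frac1n\sum_{s\ne k}\psi(\xi_k,\xi_s)E_{ks}.$$
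On smooth blocks $\mathcal I\asymp1$, and there we put $\mu_k=\xi_k+Z_k/\mathcal I(\xi_k)$. W.o.p., $\max_k|Z_k|=O(r)$.

**Lemma B.3 (Scores).** W.o.p., for every $k\in\mathcal C_a$ in a smooth block,
$$t_a(\hat x_k)=\mu_k+O(\varepsilon),\qquad (t_{a'}-t_a)^2\hat\sigma_k^2=\frac{1+O(\eta)}{n\mathcal I(\xi_k)}.$$

*Proof.* Let $J,J'$ be the intervals of the runs $R,R'$. Let $\lambda$ be the midpoint of $J'$ minus that of $J$. Then $|J|,|J'|,|\lambda|\asymp H$. Let $k$ be any vertex of the block within $O(H)$ of $J$. There are polynomially many triples $(J,J',k)$, so each concentration bound may be proved for a deterministic triple. We do not condition on $R$ or $R'$.

*The weights.* Put $R_0=\{l\ne k:\xi_l\in J\}$, and let $q_s$ be the average of $A_{ls}$ over $l\in R_0$. Define $q'_s$ in the same way from $J'$. Given $R_0$ and $\xi_s$, the terms with $l\ne s$ are independent with mean $|J|^{-1}\int_Jf(u,\xi_s)\,du$. Hence
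$$q_s=f(\operatorname{mid}J,\xi_s)+O(H^\beta+r/\sqrt H)=f(\operatorname{mid}J,\xi_s)+O(H\eta).$$
With plus signs on $R\setminus R_0$ and minus signs on $R_0\setminus R$,
$$p_s-q_s=\frac1{|R|}\sum_{l\in R\triangle R_0}\pm(A_{ls}-q_s).\tag{B.1}$$
The sum has $O(nr)$ terms, so $p_s-q_s=O(r/H)=O(H\eta)$. The same bounds hold for the primed quantities. With $F(p,p')=(p'-p)/(p(1-p))$, it follows that
$$w_s=\lambda\psi(\xi_k,\xi_s)+O(H\eta),\qquad F(q_s,q'_s)=\lambda\psi(\xi_k,\xi_s)+O(H\eta).\tag{B.2}$$

*The noise.* We claim that
$$\frac1n\sum_sw_sE_{ks}=\lambda Z_k+O(H\varepsilon).\tag{B.3}$$
Note that $H\varepsilon=r^2/H$. The term $s=k$ is negligible. For $s\ne k$, the pair $(q_s,q'_s)$ uses no edge incident to $k$. Conditional Hoeffding and (B.2) therefore give (B.3) with $F(q_s,q'_s)$ in place of $w_s$. Next,
$$w_s-F(q_s,q'_s)=\alpha_s(p_s-q_s)+\alpha'_s(p'_s-q'_s)+O\big((p_s-q_s)^2+(p'_s-q'_s)^2\big),$$
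where $\alpha_s,\alpha'_s$ are functions of $(q_s,q'_s)$, bounded w.o.p.

For every $l\ne k$, conditional Hoeffding gives
$$\frac1n\sum_{s\ne k}\alpha_s(A_{ls}-q_s)E_{ks}=O(r).$$
For $l=k$ this average is $O(1)$. By (B.1), the linear term contributes $O((nr^2+1)/(nH))=O(r^2/H)$.

For the quadratic term, write $A_{ls}-q_s=E_{ls}+O(H)$ in (B.1). A symmetric matrix with independent, bounded, centered upper entries has operator norm $O(\sqrt n)$ w.o.p. (Vershynin, 2018, Corollary 4.4.8). The same holds for $E$, whose diagonal is bounded. Thus
$$\frac1n\sum_s(p_s-q_s)^2=O\Big(\frac{nr}{(nH)^2}+r^2\Big)=O(r^2/H).$$
The primed terms are treated identically, which proves (B.3).

*Calibration.* Put $g(u)=(n\lambda)^{-1}\sum_sw_sf(u,\xi_s)$. By (B.3),
$$\frac{Y_l}{n\lambda}=g(\xi_l)+Z_l+O(\varepsilon),\qquad l\in\mathcal C_a\cup\mathcal C_{a'}.$$
By (B.2), $g'$ is $(\beta-1)$-Hölder on the block with a bounded constant. By (B.2) and Hoeffding's inequality, $g'(\xi_k)=\mathcal I(\xi_k)+O(\eta)$.

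Given $\xi$, the sum of $Z_l$ over $\{l\in V_1:\xi_l\in J_a\}$ involves $O(n^2h)$ independent centered edges with weights $O(1/n)$. It is $O(\sqrt{h\log n})$, uniformly over grid intervals of length $\asymp h$. Passing to $G_a$ changes the sum by $O(nr^2)$. So the average of $Z_l$ over $G_a$ is $O(\varepsilon)$, and likewise over $G_{a'}$. Expanding $g$ about $\xi_k$, for $k\in\mathcal C_a$, gives
$$\frac{Y_k-\bar Y_a}{n\lambda}=g'(\xi_k)(\xi_k-t_a)+Z_k+O(\varepsilon),\qquad \frac{\bar Y_{a'}-\bar Y_a}{n\lambda}=g'(\xi_k)(t_{a'}-t_a)+O(\varepsilon).$$
Dividing, and using $r\eta=\varepsilon$, proves the first claim. The second follows because (B.2) and Hoeffding's inequality give
$$\sum_sw_s^2p_s(1-p_s)=n\lambda^2\big(\mathcal I(\xi_k)+O(\eta)\big).\qquad∎$$

These estimates also show that the resampler is well defined w.o.p.

## Appendix C. Proof of the coupling theorem

The conditional law $\pi_k(\cdot\mid A,\xi_{-k})$ of $\xi_k$ has density proportional to $e^{\ell_k(u)}$ on $[0,1]$, where
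$$\ell_k(u)=\sum_{s\ne k}\big\{A_{ks}\log f(u,\xi_s)+(1-A_{ks})\log(1-f(u,\xi_s))\big\}.$$

**Lemma C.1 (Leave-one-out law).** Fix $D>0$ and any sufficiently large $C_1$. Let $W_k=\{u:\varrho(u,\xi_k)\le C_1r\}$. For large $n$, with probability at least $1-n^{-D}$, every $k$ satisfies $\pi_k(W_k^c)\le n^{-D}$. On the same event, if $\xi_k$ lies in a smooth block, then
$$\ell_k'(u)=-n\mathcal I(\xi_k)(u-\mu_k)+O(nr^\beta),\qquad u\in W_k.$$

*Proof.* Given $\xi_k$, the pairs $(\xi_s,A_{ks})$, $s\ne k$, are independent and identically distributed. Write $\varrho=\varrho(u,\xi_k)$. The summands of $\ell_k(u)-\ell_k(\xi_k)$ are $O(\varrho)$. By Pinsker's inequality their mean is at most $-2c_0^2\varrho^2$.

Apply Hoeffding's inequality on a blockwise grid of mesh $n^{-1/(\beta-1)}$. Since $\ell_k$ is blockwise $Cn$-Lipschitz,
$$\ell_k(u)-\ell_k(\xi_k)\le-cn\varrho^2+Cnr\varrho+C\qquad\text{for all }u.$$
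The Lipschitz bound also gives $\int e^{\ell_k(u)-\ell_k(\xi_k)}du\ge c/n$. A large $C_1$ proves the first claim.

We have $\ell'_k(\xi_k)=nZ_k$. On $W_k$, the summands of $\ell'_k(u)-\ell'_k(\xi_k)$ are $O(r^{\beta-1})$, with mean
$$\int\psi(u,v)\{f(\xi_k,v)-f(u,v)\}\,dv=-\mathcal I(\xi_k)(u-\xi_k)+O(r^\beta).$$
Hoeffding's inequality on the same grid, with the Hölder continuity of $\ell'_k/n$, proves the second claim. ∎

Define the Gibbs sweep as follows. Start with $\xi^{(0)}=\xi$. For $k=1,\dots,n$, obtain $\xi^{(k)}$ by replacing coordinate $k$ with a draw $\xi'_k$ from $\pi_k(\cdot\mid A,\xi^{(k-1)}_{-k})$. Every pair $(A,\xi^{(k)})$ has the law of $(A,\xi)$. Lemma C.1 therefore applies at every stage.

**Lemma C.2 (Stability along the sweep).** W.o.p., for all $k$,
$$Z_k(A,\xi^{(k-1)})=Z_k(A,\xi)+O(r^\beta).$$

*Proof.* We use a discrete form of the forward–backward decomposition of Lyons and Zheng (1988). Fix $k$. For $s<k$, let
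$$\phi_s(v)=\psi(\xi_k,v)\{A_{ks}-f(\xi_k,v)\},\qquad\bar\phi_s=\int\phi_s(v)\,\pi_s(dv\mid A,\xi^{(s-1)}_{-s}).$$
Coordinate $k$ has not yet been updated at step $s$. Both quantities are therefore determined by $(A,\xi_{-s}^{(s-1)})=(A,\xi^{(s)}_{-s})$. We have
$$n\{Z_k(A,\xi^{(k-1)})-Z_k(A,\xi)\}=\sum_{s<k}\{\phi_s(\xi'_s)-\bar\phi_s\}-\sum_{s<k}\{\phi_s(\xi_s)-\bar\phi_s\}.$$

The terms of the first sum are martingale differences in the order of the sweep. For the second sum, put $\mathcal G_s=\sigma(A,\xi^{(s)},\dots,\xi^{(n)})$. Given $(A,\xi^{(s)}_{-s})$, the variables $\xi_s$ and $\xi'_s$ are independent with common law $\pi_s$. By the Markov property, $\xi_s$ also has law $\pi_s$ given $\mathcal G_s$. Thus the $s$th term is $\mathcal G_{s-1}$-measurable and has mean zero given $\mathcal G_s$. These terms are martingale differences in reverse order.

All terms are bounded, and $|\phi_s(v)-\phi_s(v')|\le C\varrho(v,v')^{\beta-1}$. By Lemma C.1, w.o.p. every term has absolute value at most $b=Cr^{\beta-1}$. Set larger terms to zero and recenter conditionally. Azuma's inequality bounds each recentered sum by $O(nrb)$.

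The centering corrections have total expected absolute value at most $Cn$ times the probability that some term exceeds $b$. By Markov's inequality, their sum is at most $1$ w.o.p. Both original sums are therefore $O(nr^\beta)$. ∎

**Lemma C.3 (Quantile comparison).** Let $p_1,p_2$ be positive, continuously differentiable densities on bounded intervals whose corresponding endpoints differ by at most $e$. Suppose that, for some $\kappa>0$ and $\mu\in\mathbb R$,
$$|(\log p_i)'(u)+\kappa(u-\mu)|\le\kappa e,\qquad i=1,2.$$
Then their quantile functions differ by at most $2e$.

*Proof.* Fix a level. Let $Q(\mu,a,b)$ be that quantile of $N(\mu,1/\kappa)$ conditioned on $[a,b]$. It is nondecreasing in $a$ and $b$, and equivariant under a common shift of its arguments.

Let $[a_i,b_i]$ be the support of $p_i$. The ratio of $p_i$ to the $N(\mu+e,1/\kappa)$ density is nonincreasing there. So the quantile of $p_i$ is at most
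$$Q(\mu+e,a_i,b_i)\le Q(\mu+e,a_1+e,b_1+e)=Q(\mu,a_1,b_1)+e.$$
Symmetrically, it is at least $Q(\mu,a_1,b_1)-e$. ∎

**Proof of Theorem 3.1.** Run the sweep and Step 4 together. At stage $k$, given the past, draw $(\xi'_k,x^*_k)$ from a coupling of $\pi_k(\cdot\mid A,\xi^{(k-1)}_{-k})$ and the law in Step 4. Whatever couplings are used, the sweep keeps its law. Given $(A,\xi)$, the $x_k^*$ are independent with the prescribed laws, because those laws depend only on $A$.

We now choose the couplings. Apply the lemmas with exponent $D'=D+3$. If any of their conclusions concerning $(A,\xi,\xi^{(k-1)})$ fails, draw independently. For a vertex in a flat block, only $\xi'_k$ is drawn, and by Lemma C.1 it stays in that block except with probability $n^{-D'}$.

Otherwise let $k\in\mathcal C_a$ lie in a smooth block. Put $\kappa=n\mathcal I(\xi_k)$, and let $\mu_k$ refer to the initial configuration. By Lemmas C.1 and C.2, the log-density of $\xi'_k$ has derivative
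$$-\kappa(u-\mu_k)+O(\kappa\varepsilon)\tag{C.1}$$
on $W_k$, and the mass outside $W_k$ is at most $n^{-D'}$.

By Lemma B.3, $u_k^*=t_a(x_k^*)$ has a normal law with mean $\mu_k+O(\varepsilon)$ and variance $(1+O(\eta))/\kappa$, truncated if $\mathcal C_a$ is an end cell. By Lemma B.2, the truncation point is within $O(\varepsilon)$ of the block endpoint, and the inner side is retained. Let $W_k^*$ be the part of its support within $C_1r$ of $\xi_k$. Three facts follow.

- Since $r\eta=\varepsilon$, its log-density also satisfies (C.1) on $W_k^*$.
- The endpoints of $W_k^*$ and $W_k$ differ by $O(\varepsilon)$. Outside the end cells the two windows coincide, because $\xi_k$ is at distance at least $ch$ from the block endpoints.
- The mass outside $W_k^*$ is at most $n^{-D'}$ for large $C_1$. Indeed, the untruncated mean is $\xi_k+O(r)$, and the support contains an interval of length $n^{-1/2}$ within $r$ of $\xi_k$. The normalizing constant is thus at least $n^{-C}$, with $C$ independent of $C_1$. The Gaussian tail bound finishes the estimate.

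With probability $1-n^{-D'}$, use the quantile coupling of the two laws conditioned on their windows. Otherwise draw from the remaining masses. Lemma C.3 and a union bound show that, with probability at least $1-n^{-D}$, every $\xi'_k$ lies in $W_k$ and
$$\xi'_k=t_a(x_k^*)+O(\varepsilon),\qquad x_k^*=O(1)\tag{C.2}$$
for all vertices in smooth blocks. Lemma B.1 then gives $P^*_{kl}=f(\xi'_k,\xi'_l)+O(\varepsilon)$ for all $k\ne l$.

Set $P_{kl}=f(\xi'_k,\xi'_l)$. Since $(A,\xi')$ has the law of $(A,\xi)$, the triple $(A,P,P^*)$ is the required coupling. ∎

## Appendix D. Proofs of the inference results

**Proof of Theorem 4.1 and Remark 4.3.** Apply Theorem 3.1 with exponent $2D+1$, followed by Markov's inequality. Outside a set of graphs of probability $n^{-D-1}$,
$$\mathbb P(\|P^*-P\|_{\max}>C\varepsilon\mid A)\le n^{-D}.\tag{D.1}$$
By Lemmas B.1 and B.3, w.o.p. we also have
$$\hat x_k=O(1),\qquad\hat\sigma_k=O\big(1/(h\sqrt n)\big),\qquad B_{a'b}-B_{ab}=O(h),$$
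$$B_{a'b'}-B_{a'b}-B_{ab'}+B_{ab}=O(\varepsilon).\tag{D.2}$$
Let $\mathcal A_n$ be the set of graphs for which the resampler is defined and all these bounds hold.

By (D.1), $|\theta(A,P)-\theta(A,P^*)|\le\delta_n$ except with conditional probability $n^{-D}$. This proves (1). It also shows that $J'$, enlarged by $\delta_n$ on each side, has resampling probability at least $1-\alpha$, which proves (2). For Remark 4.3, the coupled draw lies in the range of $N$ further independent draws with probability at least $1-2/(N+1)$, by exchangeability.

For (3), let $\omega_k$ be the fraction of the averaged pairs that contain $k$. Then $\sum_k\omega_k=2$ and $\omega_k\le4/m$. Condition on $\max_k|x_k^*|\le C$, an event whose resampling probability tends to one uniformly on $\mathcal A_n$. The draws remain independent. Their variances are at most $\hat\sigma_k^2$, since conditioning a normal variable on an interval does not increase its variance.

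On this event, $\theta(A,P^*)$ is $Ch\omega_k$-Lipschitz in $x_k^*$. The Efron–Stein inequality bounds its variance by
$$\frac Cn\sum_k\omega_k^2\le\frac{C}{nm}.$$
Chebyshev's inequality proves (3). ∎

**Proof of Corollary 4.2.** Outside the end cells, the draws are untruncated normal variables. Since $P^*_{kl}$ is affine in each of $x_k^*$ and $x_l^*$, the difference $P^*_{kl}-\widehat P_{kl}$ is a $N(0,\widehat V_{kl})$ variable plus a product term. By (D.2), the product term is $O(\varepsilon)$ except with probability $n^{-D}$. The first claim follows from (D.1) and the Lipschitz continuity of $\Phi$.

By Lemma B.1 and Taylor's formula,
$$\frac{\partial P^*_{kl}}{\partial x_k^*}=(t_{a'}-t_a)\,\partial_1f(\xi_k,\xi_l)+O(\varepsilon)\quad\text{at }x^*=\hat x.$$
The analogous formula holds for $x_l^*$. Lemma B.3 and $\varepsilon/h=\eta^2$ give the second claim. ∎

## Appendix E. Proofs of the lower bounds

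**Proof of Theorem 5.1.** *The graphons.* Let $\chi(u)=(u-1/2)_+^2$ and
$$f_0(u,v)=\tfrac12+\tfrac14\{u\chi(v)+v\chi(u)\}.$$
Then $f_0=1/2$ on $[0,1/2]^2$. Its degree function $g_0(u)=\int f_0(u,v)\,dv$ satisfies $g_0'\ge1/96$, with equality on $[0,1/2]$.

Choose a smooth $\zeta$ supported in $(-1/2,1/2)$, equal to $1$ on $[-1/4,1/4]$, with $\int\zeta=0$. Put
$$\gamma=c_1(\log n/n^2)^{1/(2\beta+2)},\qquad M=\lfloor1/(4\gamma)\rfloor,\qquad u_j=(j-\tfrac12)\gamma,$$
$$f_j(u,v)=f_0(u,v)+\gamma^\beta\,\zeta\Big(\frac{u-u_j}\gamma\Big)\zeta\Big(\frac{v-u_j}\gamma\Big),\qquad1\le j\le M.$$
Every $f_j$ has degree function $g_0$, so Assumption 2.3 holds with one smooth block. The other assumptions hold for large $L$ and $n$.

Two-hop identifiability also holds uniformly, including at $\beta=1$. Averaging over $w$ gives $D_2(u,u')\ge|\langle f_j(u,\cdot)-f_j(u',\cdot),g_0\rangle|$. The monotone function $f_0$ contributes at least $|u-u'|/192$, and the perturbation contributes $O(\gamma^\beta|u-u'|)$.

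*Indistinguishability.* Given $\xi$, the likelihood ratios $\Lambda_j$ of $f_j$ against $f_0$ depend on disjoint sets of edges. With probability $1-o(1)$, each interval $u_j\pm\gamma/2$ contains at most $2n\gamma$ positions. On that event, for small $c_1$,
$$\mathbb E_0[\Lambda_j^2\mid\xi]\le\exp(Cn^2\gamma^{2\beta+2})\le n^{1/10}.$$
Since $M\ge n^{1/4}$, the conditional variance of $M^{-1}\sum_j\Lambda_j$ tends to zero. Thus the uniform mixture of the laws of $A$ under $f_1,\dots,f_M$ is at total variation distance $o(1)$ from its law under $f_0$.

*Selection rules.* Call a vertex $j$-eligible if its degree divided by $n-1$ is within $\gamma/800$ of $g_0(u_j)$. Let $\mathsf p_j(A)$ be the pair of eligible vertices with the smallest labels. If there are fewer than two, take the two vertices of smallest degree.

Given its position $u$, a vertex has degree $\mathrm{Binomial}(n-1,g_0(u))$. Also $\gamma\sqrt n\to\infty$. By Hoeffding's inequality, the expected number of eligible vertices with $|u-u_j|>\gamma/4$ is at most
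$$2n\int_{|t|>\gamma/4}e^{-cnt^2}dt=o(n\gamma).$$
A vertex with $|u-u_j|\le\gamma/20$ is eligible with probability $1-o(1)$. So with probability $1-o(1)$ there are at least $cn\gamma$ eligible vertices, and all but a vanishing fraction lie within $\gamma/4$ of $u_j$.

By exchangeability, under $f_j$ we have $P_{\mathsf p_j}=1/2+\gamma^\beta$ with probability $1-o(1)$, uniformly in $j$. Under $f_0$, uniform concentration of the degrees places all selected vertices in $[0,1/2]$. Hence $P_{\mathsf p_j}=1/2$ for all $j$ at once, with probability $1-o(1)$.

*Conclusion.* Take $\underline\varepsilon_n=\gamma^\beta/3$. For a resampler as in (1), consider the event that $P^*_{\mathsf p_j}>1/2+\gamma^\beta/2$ for some $j$. Its probability is at most $1/3+o(1)$ under $f_0$ and at least $2/3-o(1)$ under each $f_j$. This contradicts indistinguishability.

For (2), under each $f_j$, some interval $C_{\mathsf p_{j'}}$ contains $1/2+\gamma^\beta$ with probability at least $2/3-o(1)$. The same is then true under $f_0$. Now apply the coverage hypothesis to the rule that selects the first $\mathsf p_j$ whose interval misses $1/2$, or $\mathsf p_1$ if there is none. Under $f_0$, all these intervals contain $1/2$ with probability at least $2/3-o(1)$. With probability at least $1/3-o(1)$, one of them therefore has length at least $\gamma^\beta$. ∎

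**Proof of Theorem 5.2.** By Assumption 2.3 and continuity, there are disjoint compact intervals $U,U'$ of positive length inside blocks, with $U$ in a smooth block, such that $\partial_1f$ has constant sign and $|\partial_1f|\ge c_2>0$ on $U\times U'$.

From the same $(A,\xi)$, run the construction of Appendix C twice independently, obtaining $\xi'$ and $\xi''$. Both $(A,\xi')$ and $(A,\xi'')$ follow the model. With probability at least $1/2$, the intervals cover all the densities of both configurations.

Consider vertices in smooth blocks with $\xi_k\in U\cup U'$. W.o.p. none lies in an end cell. By (C.2),
$$\xi'_k-\xi''_k=\Delta_k+O(\varepsilon),$$
where, given $(A,\xi)$, the $\Delta_k$ are independent centered normal variables with variances $\asymp1/n$. Put $\Delta_k=0$ in flat blocks.

Let $y=c_1\sqrt{\log(n/m)/n}$. For small $c_1$, each vertex in $U$ has $\Delta_k\ge y$ with probability at least $c\sqrt{m/n}$. The expected number of such vertices is at least $c\sqrt{nm}$. This tends to infinity, and exceeds $2m$ when $m/n$ is small. With probability $1-o(1)$, we can thus choose a set $S$ of $m$ such vertices.

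Likewise, for fixed $c_3>0$ and small enough $m/n$, we can choose a set $S'$ of $m$ vertices in $U'$ with $|\Delta_l|\le c_3n^{-1/2}$. For $k\in S$ and $l\in S'$,
$$f(\xi'_k,\xi'_l)-f(\xi''_k,\xi''_l)=\partial_1f(\xi_k,\xi_l)\Delta_k+\partial_2f(\xi_k,\xi_l)\Delta_l+O(\varepsilon).$$
Take $c_3$ small and recall that $\varepsilon=o(n^{-1/2})$. All these differences then have the same sign and magnitude at least $c_2y/2$. With probability at least $1/2-o(1)$, the interval $C_{S,S'}$ contains two numbers that are at least this far apart. ∎
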